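# Gap-Free Stability and Generalization for Decentralized Markov SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. [2026a] bound the stability of decentralized SGD with Markov sampling by the centralized rate plus a consensus error, which grows with the horizon and with the inverse spectral gap of the gossip matrix. We remove the spectral gap from these bounds. The relevant quantity is $\nu$, the distance from the smallest eigenvalue to $-1$, which is bounded below on lazy networks however poorly they are connected. For smooth convex losses and stepsize $\eta\le\nu/(2\beta)$, decentralization adds at most $4L\eta/\nu$ to the centralized bound, for every horizon. It also multiplies that bound by at most $m^{2\eta\beta/\nu}$, where $m$ is the number of workers, and this exponent is optimal up to a constant factor. For non-smooth losses it adds at most $4L\eta\sqrt{T/\nu}$, and we give a matching lower bound. As consequences, we obtain the optimal excess risk $\mathcal O(1/\sqrt{mn})$ under Markov sampling and the same rate for convex–concave minimax problems.

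## 1 Introduction

In decentralized SGD, each of $m$ workers holds $n$ samples and combines local gradient steps with averaging over its neighbors [Lian et al., 2017]. The order in which a worker reads its samples is often generated by a Markov chain. Algorithmic stability [Hardt et al., 2016; Lei and Ying, 2020] suits this setting because it can be analyzed along a fixed sampling path.

Wang et al. [2026a] carried out this analysis for decentralized Markov SGD (DMc-SGD) and its descent–ascent version (DMc-SGDA). Consider $L$-Lipschitz convex losses and $T$ steps of size $\eta$, for which the centralized stability bound is $\epsilon_0=2L\eta T/(mn)$. Their main theorem adds $\mathcal O(\beta L\eta^2T/\gamma)$ for $\beta$-smooth losses and $\mathcal O(L\eta\sqrt{T/\gamma})$ for non-smooth losses, where $\gamma$ is the spectral gap.

These terms can be large. A ring has $\gamma=\Theta(m^{-2})$, and their excess risk bound for smooth losses decays only like $1/(\gamma\log T)$. Le Bars et al. [2024] avoid the extra term, but they need smoothness and a stepsize proportional to the smallest self-weight in the network. This leads to the following question.

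> *Which property of the network determines the stability of decentralized SGD, and how large is its effect?*

### 1.1 Differences and Technical Challenges

Bounds involving $\gamma$ compare each local model with the network average, separately in the two runs. We compare the two runs worker by worker. To obtain the factor $1/m$ in $\epsilon_0$, these differences must be summed essentially in $\ell_1$. However, the update can expand the $\ell_1$ norm, since the gradient is evaluated before averaging and applied after it.

We replace the norm by a strictly convex potential. Averaging decreases the potential by a Jensen gap, and we show that this gap absorbs the error from evaluating the gradient early. The argument bounds a Bregman divergence below by a squared Hilbert distance and then uses $I+P\succeq\nu I$. It never uses closeness to consensus.

### 1.2 Contributions

- **Stability without the spectral gap.** Theorem 1 improves both cases of the main theorem of Wang et al. [2026a]. It allows projections, zero self-weights and disconnected networks.
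- **Lower bounds.** Theorem 2 shows that the non-smooth bound is tight up to a constant, and that the smooth multiplicative bound is tight up to a constant in its exponent.
- **Excess risk and minimax problems.** Theorems 3–6 give $\mathcal O(1/\sqrt{mn})$ population guarantees for DMc-SGD and DMc-SGDA, without reversibility of the chain.

| Case | Reference | Stepsize | Order of the stability bound |
|---|---|---|---|
| Smooth | Sun et al. [2021]; Wang et al. [2026a] | $\eta\beta\le2$ | $\epsilon_0+\beta L\eta^2T/\gamma$ |
| Smooth | Le Bars et al. [2024] | $\eta\beta\le\omega$ | $\epsilon_0$ |
| Smooth | Theorem 1(a) | $\eta\beta\le\nu$ | $m^\theta\epsilon_0$ |
| Smooth | Theorem 1(b) | $\eta\beta\le\nu/2$ | $\epsilon_0+L\eta/\nu$ |
| Non-smooth | Zeng and Lei [2025] | | $\epsilon_0+L\eta\sqrt T/\gamma$ |
| Non-smooth | Wang et al. [2026a] | any | $\epsilon_0+L\eta\sqrt{T/\gamma}$ |
| Non-smooth | Theorem 1(c) | any | $\epsilon_0+L\eta\sqrt{T/\nu}$ |

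*Table 1: Stability for convex losses. Here $\omega=2\min_iP_{ii}$ and $\nu\ge\max\{\gamma,\omega\}$. The exponent satisfies $\theta\le\min\{2\eta\beta/\nu,1/2\}$ and vanishes if $\eta\beta\le\omega$. The entry for Zeng and Lei is taken from Table 2 of Wang et al. [2026a].*

## 2 Related Work

**Generalization Analysis of D-SGD.** Richards and Rebeschini [2020] proved graph-independent stability for smooth losses when the gradient step precedes averaging. We study the other order, consensus-then-gradient (CtG), for which Sun et al. [2021] obtained gap-dependent bounds. Le Bars et al. [2024] recovered the centralized bound for CtG when $\eta\beta\le\omega$. The worker-by-worker comparison comes from their paper and from Richards and Rebeschini. Zeng and Lei [2025] treat non-smooth losses and also non-Lipschitz losses, which we do not consider. Wang et al. [2026b] give high-probability bounds that retain the consensus term, and Zhu et al. [2023] study decentralized SGDA. The threshold $\eta\beta\le\nu$ is known from the convergence analysis of Yuan et al. [2016].

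**Markov Chain Gradient Descent.** Duchi et al. [2012] and Sun et al. [2018] established convergence rates under Markov sampling. Wang et al. [2022] observed that on-average stability is insensitive to the sampling law, because exactly one index is drawn at each step. We use their observation. Our use of monotonicity for non-smooth losses follows Bassily et al. [2020] and Lei and Ying [2020].

## 3 Preliminaries

Worker $r\in[m]$ stores $Z_{1(r)},\dots,Z_{n(r)}$. These $mn$ points are drawn independently from $\mathcal D$ and form the dataset $S$. On a closed convex set $\mathcal W\subseteq\mathbb R^d$, the population and empirical risks are
$$R(w)=\mathbb E_Zf(w;Z),\qquad R_S(w)=\frac1{mn}\sum_{r,k}f(w;Z_{k(r)}).$$
For a non-smooth loss, $\nabla f(w;Z)$ denotes a fixed measurable selection of subgradients.

### 3.1 Decentralized SGD with Markov Sampling

All workers start from a fixed $w^0\in\mathcal W$. At step $t$, worker $i$ picks an index $j_t(i)\in[n]$, reads the corresponding local sample $Z_{j_t(i)}$, and sets
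$$w^t(i)=\mathbf P_{\mathcal W}\Big(\sum_lP_{il}w^{t-1}(l)-\eta_t\nabla f(w^{t-1}(i);Z_{j_t(i)})\Big).\tag{1}$$
Here $\mathbf P_{\mathcal W}$ is the Euclidean projection, $\eta_t>0$, and the indices are independent of the data. We write
$$w^t=\frac1m\sum_iw^t(i),\quad \bar w^T=\frac{\sum_{t=1}^T\eta_tw^t}{\sum_{t=1}^T\eta_t},\quad \bar\eta=\max_t\eta_t,\quad \epsilon_0=\frac{2L}{mn}\sum_{t=1}^T\eta_t .$$

**Gossip Matrix.** The matrix $P$ is symmetric and stochastic, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_m$. Define
$$\gamma=1-\max\{|\lambda_2|,|\lambda_m|\},\qquad \nu=1+\lambda_m,\qquad \omega=2\min_iP_{ii}.$$
Then $\nu\ge\gamma$, and Gershgorin's theorem gives $\nu\ge\omega$. We assume $\nu>0$ throughout.

**Mixing Behavior.** For a transition matrix $H$ on $[n]$, put $\Pi=\frac1n\mathbf 1\mathbf 1^\top$ and $\tau=\sum_{q\ge0}\|H^q-\Pi\|_\infty$, where the norm is the largest absolute row sum. If the stationary law is uniform, $\tau$ is at most four times the total variation mixing time.

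## 4 Main Results

**Assumption 1.** Each $f(\cdot;Z)$ is convex on $\mathbb R^d$, and $\|\nabla f(w;Z)\|\le L$ for $w\in\mathcal W$.

**Assumption 2.** Each $\nabla f(\cdot;Z)$ is $\beta$-Lipschitz on $\mathbb R^d$.

**Assumption 3.** Given all indices drawn up to time $t$, the index $j_{t+1}(i)$ has law $H_{j_t(i),\cdot}$. The matrix $H$ is irreducible and aperiodic, with uniform stationary law.

**Remark 1.** Assumption 3 is needed only for the optimization error. It permits any initial law, and it covers both independent chains and a chain shared by all workers.

### 4.1 Generalization Analysis for DMc-SGD

**Definition 1 (On-Average Argument Stability).** Let $\tilde S$ be an independent copy of $S$, and let $S_{rk}$ be $S$ with $Z_{k(r)}$ replaced by $\tilde Z_{k(r)}$. The stability of $\mathcal A$ is
$$\epsilon=\frac1{mn}\sum_{r,k}\mathbb E\|\mathcal A(S)-\mathcal A(S_{rk})\|,$$
where both runs use the same indices.

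**Lemma 1** [Lei and Ying, 2020]. *For $L$-Lipschitz losses, $|\mathbb E[R(\mathcal A(S))-R_S(\mathcal A(S))]|\le L\epsilon$.*

**Theorem 1 (Stability Bounds for DMc-SGD).** *Let Assumption 1 hold, and let the output be $w^T$ or $\bar w^T$.*

*(a) (Smooth case, multiplicative bound.) Suppose Assumption 2 holds and $\bar\eta\beta\le\nu$. Set $\chi=0$ if $\bar\eta\beta\le\omega$, and $\chi=(\bar\eta\beta-\omega)/(\nu-\omega)$ otherwise. Then*
$$\epsilon\le m^\theta\epsilon_0,\qquad \theta=\min\{2\chi,\tfrac12\}\le\frac{2\bar\eta\beta}{\nu}.$$

*(b) (Smooth case, additive bound.) Suppose Assumption 2 holds and $\bar\eta\beta\le\nu/2$. Then*
$$\epsilon\le\sqrt{\epsilon_0^2+\frac{8L\bar\eta}{\nu}\,\epsilon_0}\ \le\ \epsilon_0+\frac{4L\bar\eta}{\nu}.$$

*(c) (Non-smooth case.) For arbitrary stepsizes,*
$$\epsilon\le\epsilon_0+4L\sqrt{\frac1\nu\sum_{t=1}^T\eta_t^2}.$$

*All three bounds hold before taking expectations, for every $S$, $\tilde S$ and index sequence.*

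**Remark 2 (Smooth case).** Let the stepsize be constant. Convexity in $\theta$ gives $m^\theta\le1+2\theta\sqrt m$, so (a) implies
$$\epsilon\le\epsilon_0+\frac{8\beta L\eta^2T}{\nu n\sqrt m}.$$
The term $4\beta L\eta^2T/\gamma$ of Wang et al. [2026a] is thus divided by $n\sqrt m\,\nu/(2\gamma)$. Our stepsize condition loses nothing in this comparison: when $\eta\beta>\nu$, their term exceeds the trivial bound $2L\eta T$.

For $\eta\beta\le\omega$, part (a) gives the bound of Le Bars et al. [2024]. Outside that range, we still obtain $\epsilon=\mathcal O(\epsilon_0)$ in two regimes. Part (a) gives it when $\eta\beta\lesssim\nu/\log m$. Part (b), which reads $\epsilon\le\epsilon_0\sqrt{1+4mn/(\nu T)}$, gives it when $T\gtrsim mn/\nu$.

**Remark 3 (Non-smooth case).** A ring with weights $1/3$ has $\nu\ge2/3$. There, (c) reduces the network term of Wang et al. [2026a] by a factor of order $m$. The result has the same order as the centralized bound of Bassily et al. [2020].

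The next theorem shows that the remaining dependence on the network is necessary.

**Theorem 2 (Lower Bounds).** *Consider the output $w^T$, a constant stepsize $\eta$, and independent uniform indices. Let $L>0$.*

*(a) For each $\nu\in(0,1/8]$ there are gossip matrices with $1+\lambda_m=\nu$ and arbitrarily large $m$ that have the following property. Whenever $0<\eta\beta\le\nu/2$, there are $T$, $n$ and a problem satisfying Assumptions 1 and 2 for which*
$$\epsilon\ge\tfrac1{96}\,m^{\eta\beta/(250\nu)}\,\epsilon_0 .$$

*(b) Let $\nu\in(0,1)$, let $m$ be even, and let $T\ge3n\ln(4mn)$. For every $\eta>0$ there are a gossip matrix with $1+\lambda_m=\nu$, a problem and a subgradient selection satisfying Assumption 1 for which*
$$\epsilon\ge\tfrac1{26}\Big(\epsilon_0+L\eta\min\{T,\sqrt{T/\nu}\}\Big).$$

**Remark 4.** Part (b) matches Theorem 1(c) combined with the trivial bound. By part (a), $\eta\beta\asymp\nu/\log m$ is the threshold for centralized-order stability to hold uniformly over networks, sample sizes and horizons.

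We now add the optimization error. Suppose $\gamma>0$, let $w^*$ minimize $R$ on $\mathcal W$, let $D\ge\|w^0-w^*\|$, and put $\Lambda=\lceil\tau+1/\gamma\rceil$.

**Theorem 3 (Excess Risk, Smooth Case).** *Let Assumptions 1–3 hold, $\Lambda\le T\le mn\Lambda$, and $\eta=\min\{D/(L\sqrt{T\Lambda}),\,\nu/(2\beta)\}$. Then*
$$\mathbb E[R(\bar w^T)-R(w^*)]\le11LD\sqrt{\frac\Lambda T}+\frac{2\beta D^2}{\nu T}.$$
*For $T=mn\Lambda$, this is at most $11LD/\sqrt{mn}+2\beta D^2/(mn)$.*

**Theorem 4 (Excess Risk, Non-smooth Case).** *Let Assumptions 1 and 3 hold, $T\ge\max\{(mn)^2/\nu,\,mn\Lambda\}$, and $\eta=D\sqrt{mn}/(LT)$. Then*
$$\mathbb E[R(\bar w^T)-R(w^*)]\le\frac{11LD}{\sqrt{mn}}.$$

**Remark 5.** The rate $LD/\sqrt{mn}$ is minimax optimal [Nemirovski and Yudin, 1983]. At $T=mn\ge\Lambda$, Theorem 3 gives $\mathcal O(\sqrt{\Lambda/T})$, whereas the bound of Wang et al. [2026a] contains $1/(\gamma\log T)$. For independent sampling, the horizon $mn/\gamma$ agrees up to logarithms with that of Richards and Rebeschini [2020] for the other update order. Once $mn\ge\nu\Lambda$, the horizon in Theorem 4 depends on neither the spectral gap nor the mixing time.

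### 4.2 Generalization Analysis for DMc-SGDA

For a loss $f(w,v;Z)$ on closed convex sets $\mathcal W$ and $\mathcal V$, DMc-SGDA applies (1) to $z=(w,v)$, with $\nabla f$ replaced by $\mathcal G=(\nabla_wf,-\nabla_vf)$. Its stability $\epsilon$ is defined as in Definition 1, using the sum of the primal and dual distances. Its weak primal–dual (PD) risk is
$$\Delta^{\mathrm w}=\sup_{v\in\mathcal V}\mathbb E R(\bar w^T,v)-\inf_{w\in\mathcal W}\mathbb ER(w,\bar v^T).$$

**Assumption 4.** Each $f(\cdot,\cdot;Z)$ is convex–concave, and $\|\nabla_wf\|,\|\nabla_vf\|\le L$ on $\mathcal W\times\mathcal V$.

We call the problem smooth if each $\mathcal G(\cdot;Z)$ is $\beta$-Lipschitz.

**Theorem 5 (Stability of DMc-SGDA).** *Under Assumption 4, for arbitrary stepsizes, the last and averaged iterates satisfy*
$$\epsilon\le2\epsilon_0+8L\sqrt{\frac1\nu\sum_t\eta_t^2}.$$
*In the smooth case they also satisfy*
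$$\epsilon\le2\epsilon_0\exp\Big(\frac{4\beta^2}{\nu}\sum_t\eta_t^2\Big)+\frac{8L\bar\eta}{\nu}.$$

**Theorem 6 (Weak PD Population Risk).** *Let Assumptions 3 and 4 hold, let $\gamma>0$, and let $\mathcal W\times\mathcal V$ have diameter at most $D$. With $T$ and $\eta$ as in Theorem 4, $\Delta^{\mathrm w}\le21LD/\sqrt{mn}$. In the smooth case, $T=mn\Lambda$ and $\eta=\min\{D/(L\sqrt{T\Lambda}),\,\sqrt{\nu/T}/(2\beta)\}$ give*
$$\Delta^{\mathrm w}\le\frac{28LD+2\beta D^2}{\sqrt{mn}}.$$

**Remark 6.** The smooth bound of Wang et al. [2026a] requires $\sum_t\eta_t\le1/(2\beta)$, which keeps the optimization term $D^2/(\eta T)$ bounded away from zero. Theorem 5 is effective whenever $\sum_t\eta_t^2\lesssim\nu/\beta^2$, so both errors can vanish together.

## 5 Conclusion

For convex losses, the worst-case stability of DMc-SGD is controlled by the bottom of the gossip spectrum. The spectral gap and the mixing time enter our bounds only through optimization. We have not determined the best constant in the exponent of Theorem 1(a), whether Theorem 1(b) is tight, or whether Theorem 2(b) can be made to hold for every subgradient selection.

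# Appendix

## A Technical Tools

In this section $x,g\in(\mathbb R^d)^m$ and $y=Px-g$, meaning $y_i=\sum_jP_{ij}x_j-g_i$. We write $\|x\|_p=(\sum_i\|x_i\|^p)^{1/p}$. The Bregman divergence of $\phi$ is $B_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle$.

**Lemma 2.** *Let $\phi:\mathbb R^d\to\mathbb R$ be differentiable. Suppose a map $\Psi$ into a Hilbert space satisfies $B_\phi(u,v)\ge\|\Psi(u)-\Psi(v)\|^2$ for all $u,v$. Then*
$$\sum_i\big(\phi(x_i)-\phi(y_i)\big)\ge\sum_i\Big(\langle\nabla\phi(y_i),g_i\rangle+\frac\nu2\|\Psi(x_i)-\Psi(y_i)\|^2\Big).\tag{2}$$
*In particular,*
$$\|y\|_2^2\le\|x\|_2^2-2\sum_i\Big(\langle x_i,g_i\rangle-\frac{\|g_i\|^2}{\nu}\Big).\tag{3}$$

*Proof.* Since $P$ is doubly stochastic,
$$\sum_{i,j}P_{ij}B_\phi(x_j,y_i)=\sum_i\big(\phi(x_i)-\phi(y_i)-\langle\nabla\phi(y_i),g_i\rangle\big).$$
Put $a_i=\Psi(x_i)$ and $b_i=\Psi(y_i)$. By the hypothesis and the symmetry of $P$, the left side is at least
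$$\sum_{i,j}P_{ij}\|a_j-b_i\|^2=\tfrac12\langle a+b,(I-P)(a+b)\rangle+\tfrac12\langle a-b,(I+P)(a-b)\rangle .$$
Now $I-P\succeq0$ and $I+P\succeq\nu I$ give (2).

For (3), take $\phi(u)=\|u\|^2$ and $\Psi(u)=u$, and use
$$2\langle y_i-x_i,g_i\rangle+\tfrac\nu2\|x_i-y_i\|^2\ge-\tfrac2\nu\|g_i\|^2.\qquad∎$$

The main potential is quadratic near the origin and grows linearly at infinity.

**Lemma 3.** *For $s>0$, let $\phi_s(u)=\sqrt{s^2+\|u\|^2}$. Then*
$$\sum_i\phi_s(y_i)\le\sum_i\Big(\phi_s(x_i)-\frac{\langle x_i,g_i\rangle}{\phi_s(x_i)}+\frac{\|g_i\|^2}{s\nu}\Big).\tag{4}$$
*If $\|g_i\|\le s\nu/2$ for every $i$, then also*
$$\sum_i\phi_s(y_i)\le\sum_i\Big(\phi_s(x_i)-\frac{\langle x_i,g_i\rangle-\frac2\nu\|g_i\|^2}{\phi_s(x_i)}\Big).\tag{5}$$

*Proof.* **Step 1: the embedding.** For $u,v\in\mathbb R^d$, set
$$a=\frac{u}{\phi_s(u)},\quad b=\frac{v}{\phi_s(v)},\quad h=\frac{s}{\phi_s(u)},\quad k=\frac{s}{\phi_s(v)},\quad Q=\sqrt{1-\langle a,b\rangle}.$$
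Then $a=\nabla\phi_s(u)$, $b=\nabla\phi_s(v)$ and $\|a\|^2+h^2=\|b\|^2+k^2=1$. Expanding the divergence and using $(Q-h)^2\ge0$,
$$B_{\phi_s}(u,v)=\phi_s(u)Q^2-\frac{s^2}{\phi_s(v)}=s\Big(\frac{Q^2}{h}-k\Big)\ge s(2Q-h-k).$$
For $|t|<1$ we have $1-\sqrt{1-t}=\sum_{q\ge1}c_qt^q$, with all $c_q>0$ and $c_1=1/2$. Define
$$\Psi(u)=\big(\sqrt{sc_q}\,a^{\otimes q}\big)_{q\ge1}\in\bigoplus_{q\ge1}(\mathbb R^d)^{\otimes q}.$$
Then $\langle\Psi(u),\Psi(v)\rangle=s(1-Q)$ and $\|\Psi(u)\|^2=s(1-h)$. Hence
$$\|\Psi(u)-\Psi(v)\|^2=s(2Q-h-k),$$
and Lemma 2 applies.

Now take $u=x_i$ and $v=y_i$, and write $\zeta=\|a-b\|$ and $c=s\nu/2$. The $i$-th term on the right of (2) is at least $\langle a,g_i\rangle+J$, where
$$J=c(2Q-h-k)-\zeta\|g_i\|.$$

**Step 2: proof of (4).** Keeping only the component $q=1$ of $\Psi$ shows that $2Q-h-k\ge\zeta^2/2$. Therefore
$$J\ge c\zeta^2/2-\zeta\|g_i\|\ge-\|g_i\|^2/(s\nu).$$

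**Step 3: proof of (5).** We have $2Q^2=\zeta^2+h^2+k^2$, so $2Q\ge\sqrt{\zeta^2+h^2}+k$. Since $\|g_i\|\le c$, the Cauchy–Schwarz inequality gives
$$c\sqrt{\zeta^2+h^2}\ge\zeta\|g_i\|+h\sqrt{c^2-\|g_i\|^2}\ge\zeta\|g_i\|+hc-\frac{h\|g_i\|^2}{c}.$$
Thus $J\ge-h\|g_i\|^2/c=-2\|g_i\|^2/(\nu\phi_s(x_i))$. ∎

The next lemma uses the Mazur map $u\mapsto\|u\|^{p/2-1}u$, in the manner of the Stroock–Varopoulos inequality.

**Lemma 4.** *Let $p\in[1,2]$ and $\kappa=\omega+\frac{p-1}2(\nu-\omega)>0$. If $\|g_i\|^2\le\kappa\langle x_i,g_i\rangle$ for every $i$, then $\|y\|_p\le\|x\|_p$.*

*Proof.* The hypothesis is equivalent to
$$\|g_i-\tfrac\kappa2x_i\|\le\tfrac\kappa2\|x_i\|.\tag{6}$$

**Step 1: the claim with $\kappa$ replaced by $(p-1)\nu/2$.** If this value is zero, then $g=0$ and Jensen's inequality suffices. Otherwise let $\phi(u)=\|u\|^p/p$ and $\alpha=1-1/p\in(0,1/2]$.

For $u,v\in\mathbb R^d$, let $c$ be the cosine of their angle, chosen arbitrarily if one of them is zero. Put $A=\|u\|^{p/2}$, $C=\|v\|^{p/2}$ and $W=\|u\|\|v\|^{p-1}$. Then
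$$B_\phi(u,v)=(1-\alpha)A^2+\alpha C^2-cW.$$
The squared distance between the images of $u$ and $v$ under the Mazur map is $E=A^2+C^2-2cAC$. We claim that
$$B_\phi(u,v)\ge\alpha(1-\alpha)E,\qquad (1-c)W\le2(1-\alpha)^2E.\tag{7}$$
Both inequalities are affine in $c$, so it suffices to check $c=\pm1$. The weighted AM–GM inequality gives $W\le((1-\alpha)A+\alpha C)^2$.

- At $c=1$, this yields $B_\phi\ge\alpha(1-\alpha)(A-C)^2$. The second inequality is trivial.
- At $c=-1$, Cauchy–Schwarz gives $(1-\alpha)A^2+\alpha C^2\ge\alpha(1-\alpha)(A+C)^2$. Also $W\le(1-\alpha)^2(A+C)^2$, because $\alpha\le1/2$.

So Lemma 2 applies with $\Psi$ equal to $\sqrt{\alpha(1-\alpha)}$ times the Mazur map. For $u=x_i$ and $v=y_i$, inequalities (6) and (7) give
$$\langle\nabla\phi(y_i),g_i\rangle\ge-\frac\kappa2(1-c)W\ge-\kappa(1-\alpha)^2E=-\frac\nu2\alpha(1-\alpha)E,$$
where we used $p-1=\alpha/(1-\alpha)$. Every term on the right of (2) is therefore nonnegative.

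**Step 2: using the diagonal.** If $\omega=2$, then $P=I$ and the claim is (6). Otherwise write $P=\frac\omega2I+(1-\frac\omega2)P'$. The matrix $P'$ is symmetric and stochastic, with $\nu'=(\nu-\omega)/(1-\omega/2)$. Setting $\kappa'=(p-1)\nu'/2$, we have
$$y=\frac\omega2\Big(x-\frac2\kappa g\Big)+\Big(1-\frac\omega2\Big)\Big(P'x-\frac{\kappa'}\kappa g\Big).$$
By (6), $\|x-\frac2\kappa g\|_p\le\|x\|_p$. The vector $\frac{\kappa'}\kappa g$ satisfies (6) with parameter $\kappa'$, so Step 1 gives $\|P'x-\frac{\kappa'}\kappa g\|_p\le\|x\|_p$. ∎

## B Stability Bound: Consensus-then-Gradient (Proof of Theorem 1)

Fix $S$, $\tilde S$ and the indices. For given $(r,k)$, let $\Delta_i^t=w^t(i)-w^t_{(rk)}(i)$ be the difference between the runs on $S$ and $S_{rk}$. Define
$$g_i^t=\eta_t\big[\nabla f(w^{t-1}(i);Z_{j_t(i)})-\nabla f(w^{t-1}_{(rk)}(i);Z_{j_t(i)})\big],$$
with the sample from $S$ in both terms. Assumption 1 gives $\langle\Delta_i^{t-1},g_i^t\rangle\ge0$ and $\|g_i^t\|\le2L\eta_t$. Under Assumption 2, co-coercivity of the gradient gives
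$$\|g_i^t\|^2\le\eta_t\beta\langle\Delta_i^{t-1},g_i^t\rangle.\tag{8}$$
The two runs read different samples only when $i=r$ and $j_t(r)=k$. Since projection is non-expansive,
$$\|\Delta_i^t\|\le\|(P\Delta^{t-1})_i-g_i^t\|+2L\eta_t\,\mathbb I_{[i=r,\ j_t(r)=k]}.\tag{9}$$

Let $\delta_t$ be the average of $\|\Delta^t_i\|$ over $(r,k,i)$. By the triangle inequality, it suffices to bound $\delta_t$ for all $t\le T$. Because $\sum_k\mathbb I_{[j_t(r)=k]}=1$, the last term of (9) has average $2L\eta_t/(mn)$.

**Part (a).** If $\chi\le1/2$, take $p=1+2\chi$. Then $\kappa=\max\{\omega,\bar\eta\beta\}$ in Lemma 4, and (8) verifies its hypothesis. If $\chi>1/2$, take $p=2$ and use (3), (8) and $\bar\eta\beta\le\nu$. In both cases $\|P\Delta^{t-1}-g^t\|_p\le\|\Delta^{t-1}\|_p$ and $1-1/p\le\theta$. Hölder's inequality and (9) now give
$$\frac1m\|\Delta^t\|_1\le m^{\theta-1}\|\Delta^t\|_p\le m^\theta\,\frac{2L}{m}\sum_{q\le t}\eta_q\mathbb I_{[j_q(r)=k]}.$$
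Averaging over $(r,k)$ yields $\delta_t\le m^\theta\epsilon_0$.

For the other two parts, let $U_t$ be the average of $\phi_s(\Delta_i^t)-s$ over $(r,k,i)$. Then $U_0=0$, and Jensen's inequality gives $\sqrt{s^2+\delta_t^2}\le s+U_t$. Hence
$$\delta_t\le\sqrt{U_t^2+2sU_t}\le U_t+s.\tag{10}$$
Since $\phi_s(u)$ is an increasing $1$-Lipschitz function of $\|u\|$, inequality (9) remains true with both norms replaced by $\phi_s$.

**Part (b).** Take $s=4L\bar\eta/\nu$, so that $\|g_i^t\|\le s\nu/2$. By (8) and $\bar\eta\beta\le\nu/2$, every numerator in (5) is nonnegative. Thus $U_t\le U_{t-1}+2L\eta_t/(mn)$, so $U_t\le\epsilon_0$. Now apply (10).

**Part (c).** Inequality (4) gives
$$U_t\le U_{t-1}+\frac{4L^2\eta_t^2}{s\nu}+\frac{2L\eta_t}{mn}.$$
With $s=2L(\sum_{q\le T}\eta_q^2/\nu)^{1/2}$, we obtain $U_t\le\epsilon_0+s$. By (10), $\delta_t\le\epsilon_0+2s$. ∎

## C Lower Bounds (Proof of Theorem 2)

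All runs start at zero. First consider $f(w;Z)=LZw$ on $\mathbb R$, with $Z$ uniform on $\{\pm1\}$. Here
$$|w^T-w^T_{(rk)}|=\frac{\eta L}{m}\,|Z_{k(r)}-\tilde Z_{k(r)}|\sum_t\mathbb I_{[j_t(r)=k]},$$
so $\epsilon=\epsilon_0/2$ on every network. We call this the linear example.

### C.1 Smooth Case

On a locally bipartite network, a perturbation oscillates and grows. Unequal curvature on the two sides of zero transfers this growth to the network average.

**Step 1: the network.** For each prime $q\equiv1\pmod{20}$, Lubotzky et al. [1988] construct a $6$-regular Cayley graph on $q(q^2-1)/2$ vertices with girth $\Gamma\ge2\log_5q$. All its adjacency eigenvalues other than $6$ lie in $[-2\sqrt5,2\sqrt5]$. Take $q$ large enough that $\Gamma\ge10$, and let $Q$ be the simple random walk on this graph. Define
$$P=(1-\delta)\begin{pmatrix}0&I\\I&0\end{pmatrix}+\delta\begin{pmatrix}Q&0\\0&Q\end{pmatrix},\qquad\delta=\frac{\nu}{1+\lambda_{\min}(Q)}\in[\nu,4\nu].$$
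Then $1+\lambda_m(P)=\nu$ and $m<q^3$, and the symmetries of $P$ act transitively on the workers. Put $a=\eta\beta\le\delta/2$ and $T=\lfloor\Gamma/(4\delta)\rfloor$. Since $\delta\le1/2$ and $\Gamma\ge\frac23\log_5m$,
$$T\ge\frac{\Gamma}{5\delta}\ge\frac{\ln m}{50\nu}.$$

**Step 2: growth of one perturbation.** Let $h(u)=\frac\beta2u_-^2+\frac\beta8u_+^2$, where $u_\pm=\max\{\pm u,0\}$. On $\mathbb R^m$, with $h'$ acting coordinatewise, consider
$$x^0=-e_r,\qquad x^{t+1}=F(x^t),\qquad F(x)=Px-\eta h'(x)=Px+ax_--\tfrac a4x_+ .$$
We compare $x^t$ with $y^t=\mu^t-\xi^t$, where
$$\xi^t=\sum_{j\text{ even}}\binom tj\Big(\frac a2\Big)^jP^{t-j}e_r,\qquad \mu^t=2\sum_{j\text{ odd}}\binom tj\Big(\frac a2\Big)^jP^{t-j}e_r .$$
These nonnegative vectors satisfy $\xi^{t+1}=P\xi^t+\frac a4\mu^t$ and $\mu^{t+1}=P\mu^t+a\xi^t$. Consequently $y^0=x^0$ and
$$y^{t+1}=F(y^t)+\tfrac{3a}4\min\{\mu^t,\xi^t\}.$$

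Expand each power of $P$ as a sum over walks from $r$. Call a walk short if it uses fewer than $\Gamma/2$ edges of $Q$. Two short walks with the same endpoint form a closed walk. This walk switches copies an even number of times. Its $Q$-edges form a closed walk shorter than the girth, so their number is even too. The two walks therefore have lengths of the same parity.

It follows that the short walks contribute to $\mu^t$ and to $\xi^t$ on disjoint sets of vertices. The number of $Q$-edges in a walk is binomial, so Markov's inequality for its exponential bounds the mass of the other walks:
$$\|\min\{\mu^t,\xi^t\}\|_1\le2e^{-\Gamma/2}\big(1+\tfrac a2+(e-1)\delta\big)^t\le2e^{2\delta t-\Gamma/2}.$$
The map $F$ is $(1+a)$-Lipschitz in $\ell_1$, and $1+\frac52a\le e^{2\delta}$. By induction, $\|x^t-y^t\|_1\le e^{2\delta t-\Gamma/2}\le1$ for $t\le T$.

Moreover, $\mathbf 1^\top y^t=\frac12(1+\frac a2)^t-\frac32(1-\frac a2)^t$. Put $M=m^{a/(250\nu)}$. Since $(1+\frac a2)^{T/2}\ge e^{aT/5}\ge M$,
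$$\mathbf 1^\top x^t\ge\frac{M-5}{2}\qquad\text{for }T/2\le t\le T.\tag{11}$$
Finally, (3), co-coercivity and $a\le\nu/2$ give $\|x^{t+1}\|_2^2\le\|x^t\|_2^2-\frac\eta\beta\|h'(x^t)\|_2^2$. Hence
$$\sum_{t\ge0}\|h'(x^t)\|_2^2\le\beta/\eta.\tag{12}$$

**Step 3: the learning problem.** If $M<10$, the linear example proves the claim, so assume $M\ge10$. Take $n=2mT^2$ and $d=8(mn)^2$. Let $Z$ be a uniformly random standard basis vector of $\mathbb R^d$, and define
$$f(w;Z)=\sum_{c=1}^dh(w_c)+\frac L2\langle Z,w\rangle,\qquad\mathcal W=\Big\{w:\sum_ch'(w_c)^2\le\frac{L^2}4\Big\}.$$
The set $\mathcal W$ is closed and convex, and Assumptions 1 and 2 hold.

By a union bound, with probability at least $1/2$ the $2mn$ points of $S$ and $\tilde S$ are distinct and no worker repeats an index. Work on this event, and first omit the projection. The map $F$ is positively homogeneous. So if worker $r$ reads a sample at time $t_1$, that sample's coordinate across the workers equals $\frac{\eta L}2x^{t-t_1}$ at each time $t\ge t_1$.

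Each worker starts one such coordinate per step. By transitivity and (12), every worker $i$ satisfies
$$\sum_ch'(w^t_c(i))^2=\frac{\eta^2L^2}4\sum_{j<t}\|h'(x^j)\|_2^2\le\frac{aL^2}{4}\le\frac{L^2}4 .$$
The projection is therefore inactive on $S$, and likewise on every $S_{rk}$.

In the run on $S_{rk}$, the coordinate of $Z_{k(r)}$ stays zero. For each $r$, the indices $k=j_{t_1}(r)$ with $t_1\le T/2$ number at least $T/3$. For each of them, (11) gives $\|w^T-w^T_{(rk)}\|\ge\frac{\eta L}{2m}\cdot\frac M4$. Thus
$$\epsilon\ge\frac12\cdot\frac{T}{3n}\cdot\frac{\eta LM}{8m}=\frac{M\epsilon_0}{96}.\qquad∎$$

### C.2 Non-smooth Case

We use a maximum over many coordinates, as in Bassily et al. [2020], and record the sample in the iterate, as in Schliserman et al. [2024] and Livni [2024]. The additional ingredient is a network oscillation that keeps each coordinate active for at least $1/\nu$ steps.

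**Step 1: the construction.** Choose $\sigma\in\{\pm1\}^m$ with zero sum, and let
$$P=\tfrac1m\big(\mathbf 1\mathbf 1^\top-(1-\nu)\sigma\sigma^\top\big).$$
Then $1+\lambda_m=\nu$ and $P\sigma=-(1-\nu)\sigma$. For $q\ge1$,
$$(P^q)_{ir}=\frac{1+(\nu-1)^q\sigma_i\sigma_r}{m}\in(0,1).\tag{13}$$

Let $Z$ be uniform on $[K]$, where $K=8(mn)^2$, and put $\rho=\eta L/2$. The parameter $w=(\alpha,u,v)$ is unconstrained. Here $\alpha\in\mathbb R^K$, and $u,v$ are indexed by blocks $(B,b)$ with $B\subseteq[K]$ and $b\in[T]$. The loss
$$f(w;Z)=\frac L2\Big[\max\{0,-\alpha_Z\}+\max\Big\{0,\ \max_{B,b}\Big(|u_{B,b}|-\frac{v_{B,b}}{\sqrt2}\Big)\Big\}\Big]$$
is convex and $L$-Lipschitz.

For the first term in the bracket, select the subgradient $-e_Z$ if $\alpha_Z\le0$, and zero otherwise. For the second term, let $B(w)=\{z:0<\alpha_z<\rho\}$ and use the following rule.

- If the term is positive, select $(\operatorname{sign}u_{B,b},-1/\sqrt2)$ in the first maximizing block.
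- If it is zero, $|B(w)|=mn$, and some block $(B(w),b)$ has $u=v=0$, take the first such block. In it, select $(\operatorname{sign}(\alpha_{\min B(w)}-\rho/m),-1/\sqrt2)$.
- Otherwise select zero.

Each choice is a subgradient of an active piece, and hence of the maximum.

**Step 2: recording the sample.** Let $t_0$ be the first time by which every sample has been read. We have $\Pr(t_0>T/2)\le mn\,e^{-T/(3n)}\le1/4$. So with probability at least $1/2$, we have $t_0\le T/2$ and the points of $S$ and $\tilde S$ are distinct. Work on this event, and let $B_S$ be the set of points in $S$.

If worker $r$ first reads $Z$ at time $t_1$, then $\alpha^t_Z(i)=\rho(P^{t-t_1})_{ir}$ for all $t\ge t_1$. Later readings do not change this coordinate, because it stays positive at $r$.

For $t\le t_0$, the coordinate of a sample first read at time $t_0$ lies in $\{0,\rho\}$ at every worker, so $|B(w^t(i))|<mn$. For $t>t_0$, equation (13) gives $B(w^t(i))=B_S$ at every worker. It also shows that the signs in the second rule form the vector $\pm\sigma$. All workers therefore start the same block at step $t_0+2$, and there are $N=T-t_0-1\ge T/3$ active steps.

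**Step 3: the oscillation.** After $j$ active steps on a block, its values across the workers are
$$u=\pm\rho A_j\sigma,\qquad v=\frac{j\rho}{\sqrt2}\mathbf 1,\qquad A_j=\sum_{l<j}(1-\nu)^l.$$
This follows by induction from the update $u\mapsto-(1-\nu)u-\rho\operatorname{sign}u$.

The block's piece equals $\rho(A_j-j/2)$ at every worker. The block therefore stays active until the first $j_*\ge1$ with $A_{j_*}\le j_*/2$. Since $A_j\ge j-\nu j(j-1)/2$, we have $j_*\ge1/\nu$. The next block then starts. In a finished block, $|u|$ decreases and $v$ is constant, so its piece never becomes positive again.

Write $N=qj_*+j'$ with $0\le j'<j_*$. At time $T$,
$$\|v_{B_S,\cdot}\|^2=\frac{\rho^2}2\big(qj_*^2+j'^2\big)\ge\frac{\rho^2}4N\min\{N,1/\nu\}.$$
The run on $S_{rk}$ uses blocks indexed by a different set, so these coordinates stay zero in that run. Hence
$$\epsilon\ge\frac1{24}L\eta\min\{T,\sqrt{T/\nu}\}.$$
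Whichever of this problem and the linear example has the larger $\epsilon$ satisfies Theorem 2(b). ∎

## D Optimization Error (Proofs of Theorems 3 and 4)

We treat both algorithms together. Fix a feasible, nonrandom point $u$ with $\|z^0-u\|\le D$.

- For DMc-SGD, put $z=w$, $\mathcal G=\nabla f$, $G=L$ and $\ell(z;Z)=f(z;Z)-f(u;Z)$.
- For DMc-SGDA, put $u=(w',v')$, $G=\sqrt2L$ and $\ell(z;Z)=f(w,v';Z)-f(w',v;Z)$.

In both cases $\|\mathcal G\|\le G$. The function $\ell(\cdot;Z)$ is convex and $G$-Lipschitz, vanishes at $u$, and satisfies $\ell(z;Z)\le\langle\mathcal G(z;Z),z-u\rangle$. Let $\ell_S$ be its average over $S$.

**Lemma 5.** *Under Assumption 3, for a constant stepsize and $T\ge\tau$,*
$$\mathbb E\,\ell_S(\bar z^T)\le\frac{D^2}{\eta T}+4\eta G^2\Lambda .$$

*Proof.* **Step 1: the sampled losses.** Apply (3) with $x_i=z^{t-1}(i)-u$ and $g_i=\eta\mathcal G(z^{t-1}(i);Z_{j_t(i)})$. Projection does not increase the distance to $u$, so telescoping gives
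$$\frac1{mT}\sum_{t,i}\ell(z^{t-1}(i);Z_{j_t(i)})\le\frac{D^2}{2\eta T}+\frac{\eta G^2}\nu .$$
The point $\sum_lP_{il}z^{t-1}(l)$ is feasible, so $z^t(i)$ lies within $\eta G$ of it. Hence $\|z^t-z^{t-1}\|\le\eta G$. Since $P$ contracts mean-zero vectors in $\ell_2$ by the factor $1-\gamma$, we also have $\frac1m\sum_i\|z^t(i)-z^t\|\le\eta G/\gamma$. Using $\gamma\le\min\{1,\nu\}$, we obtain
$$\frac1{mT}\sum_{t,i}\ell(z^t;Z_{j_t(i)})\le\frac{D^2}{2\eta T}+\frac{3\eta G^2}\gamma.\tag{14}$$

**Step 2: the Markov bias.** We use the Poisson equation [Benveniste et al., 1990]. The matrix $K=\sum_{q\ge0}(H^q-\Pi)$ satisfies $K-HK=I-\Pi$ and $\|K\|_\infty\le\tau$.

Condition on $S$, fix a worker $i$, and write $j_t=j_t(i)$. Define $\ell_t\in\mathbb R^n$ by $\ell_t(k)=\ell(z^t;Z_{k(i)})$. Then
$$\|\ell_t-\ell_{t-1}\|_\infty\le\eta G^2,\qquad\|\ell_t\|_\infty\le GD+t\eta G^2 .$$
The vector $\ell_t$ is determined by the indices up to time $t$, so $\mathbb E(HK\ell_t)(j_t)=\mathbb E(K\ell_t)(j_{t+1})$. Therefore
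$$\sum_{t=1}^T\mathbb E\big[(\ell_t-\Pi\ell_t)(j_t)\big]=\mathbb E\Big[(K\ell_1)(j_1)-(K\ell_T)(j_{T+1})+\sum_{t=2}^T\big(K(\ell_t-\ell_{t-1})\big)(j_t)\Big].$$
The right side has absolute value at most $2\tau(GD+T\eta G^2)$. Averaging over $i$, and using (14) and convexity,
$$\mathbb E\,\ell_S(\bar z^T)\le\frac{D^2}{2\eta T}+\frac{3\eta G^2}\gamma+\frac{2\tau GD}T+2\tau\eta G^2 .$$
Finally, $\frac{2\tau GD}T\le\frac{D^2}{2\eta T}+\frac{2\tau^2\eta G^2}T$ and $\tau\le T$. ∎

*Proof of Theorem 3.* Take $u=w^*$. Lemmas 1 and 5 give
$$\mathbb E[R(\bar w^T)-R(w^*)]\le L\epsilon+\frac{D^2}{\eta T}+4\eta L^2\Lambda.\tag{15}$$
Since $T\le mn\Lambda$ and $1/\nu\le\Lambda$, Theorem 1(b) gives $L\epsilon\le6\eta L^2\Lambda$. The choice of $\eta$ ensures that
$$\eta L^2\Lambda\le LD\sqrt{\frac\Lambda T},\qquad \frac{D^2}{\eta T}\le LD\sqrt{\frac\Lambda T}+\frac{2\beta D^2}{\nu T}.$$
Substituting into (15) completes the proof. ∎

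*Proof of Theorem 4.* By (15) and Theorem 1(c), the excess risk is at most
$$\frac{2L^2\eta T}{mn}+4L^2\eta\sqrt{\frac T\nu}+\frac{D^2}{\eta T}+4\eta L^2\Lambda\le(2+4+1+4)\frac{LD}{\sqrt{mn}}.\qquad∎$$

## E Decentralized Markov Chain SGDA

*Proof of Theorem 5.* The operator $\mathcal G(\cdot;Z)$ is monotone and bounded by $G=\sqrt2L$. Inequalities (9) and (10) and the proof of Theorem 1(c) use only these two properties. They therefore hold for $z=(w,v)$ with $L$ replaced by $G$. The sum of the primal and dual distances is at most $\sqrt2$ times the joint distance, which gives the first bound.

In the smooth case, take $s=4G\bar\eta/\nu$. We have $\|g_i^t\|\le\eta_t\beta\|\Delta_i^{t-1}\|$, and $\|u\|^2/\phi_s(u)\le2(\phi_s(u)-s)$ for every $u$. Thus (5) and monotonicity yield
$$U_t\le\Big(1+\frac{4\beta^2\eta_t^2}\nu\Big)U_{t-1}+\frac{2G\eta_t}{mn}.$$
It follows that $U_t\le\sqrt2\,\epsilon_0\exp(4\beta^2\sum_q\eta_q^2/\nu)$. By (10), $\epsilon\le\sqrt2\max_t(U_t+s)$, which gives the second bound. ∎

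*Proof of Theorem 6.* Fix $u=(w',v')$. As in Lei et al. [2021], exchanging $Z_{k(r)}$ and $\tilde Z_{k(r)}$ gives
$$\mathbb E\big[R(\bar w^T,v')-R(w',\bar v^T)-\ell_S(\bar z^T)\big]=\frac1{mn}\sum_{r,k}\mathbb E\big[\ell(\bar z^T_{(rk)};Z_{k(r)})-\ell(\bar z^T;Z_{k(r)})\big]\le L\epsilon .$$
Applying Lemma 5 and taking the supremum over $u$,
$$\Delta^{\mathrm w}\le L\epsilon+\frac{D^2}{\eta T}+8\eta L^2\Lambda .$$
With the parameters of Theorem 4, the first bound of Theorem 5 makes this at most $(4+8+1+8)LD/\sqrt{mn}$.

In the smooth case, the exponential factor in Theorem 5 is at most $e$, so $L\epsilon\le(4e+8)\eta L^2\Lambda$. We also have $\eta L^2\Lambda\le LD/\sqrt{mn}$. Since $\nu T\ge mn$, we have $D^2/(\eta T)\le(LD+2\beta D^2)/\sqrt{mn}$. The claim follows from $4e+17<28$. ∎

## F Additional Discussions

Two statements in Wang et al. [2026a] affect the comparison with our results.

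- Their Theorem 4 states a non-smooth excess risk of order $(mn)^{-3/2}\log(mn)$ in the sample size. This is below the minimax lower bound. The first display of its proof contains the term $\eta\sqrt{T/\gamma}$, which equals $\gamma^{1/4}(mn)^{-1/2}$ for their parameters and is missing from the conclusion. We therefore compare our Theorem 4 with their horizon $(mn)^2/\gamma$, which it replaces by $\max\{(mn)^2/\nu,\,mn\Lambda\}$.
- Their Theorem 7 takes $\eta T=\sqrt{T/\log T}$, while the stability bound it uses assumes $\eta T\le1/(2\beta)$. Our Theorems 5 and 6 do not need that assumption.
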